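# How Stable Can Nash Learning from Human Feedback Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash learning from human feedback (NLHF) aligns a model by computing the KL-regularized Nash equilibrium of a population's preferences. One argument in its favor is that this equilibrium varies smoothly with the population. We determine how far that property can be pushed. We measure *sensitivity* as the change in the log-probability of a response, divided by the fraction of humans replaced.

Consider all rules whose output is within KL divergence $\kappa\le1$ of the equilibrium, for a small regularization $\tau$, and take the worst case over finite response sets and reference policies. For arbitrary preferences, the best sensitivity is $\Theta(\tau^{-2})$. For populations of Bradley-Terry humans with rewards in a fixed bounded range, it is $\Theta(\min\{\tau^{-2},\tau^{-5/3}\kappa^{-1/6}\})$. The second rate is attained by a new rule, Nash-RA, which reads the rewards of sampled humans. On the same populations, reward-based RLHF has sensitivity $O(\tau^{-1})$.

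For arbitrary preferences over $n$ responses, with $n$ large, we also show that the best sensitivity at exploitability $\alpha\in[n^{-1/20},1/64]$ is $\Theta(\alpha^{-2}\log^2n)$.

## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a reward model to pairwise comparisons and then maximizes it. Munos et al. (2024) proposed to compute the Nash equilibrium of a preference model instead. Their algorithm, Nash-MD, approaches the $\tau$-regularized equilibrium $\pi^*_\tau$ at the rate
$$\mathrm{KL}(\pi^*_\tau,\pi_T)\le \frac{8}{\tau^2(T+1)}.\tag{1}$$
This bound involves neither the number of responses nor the reference policy, which matters for language models. They also argue, from an example with three responses, that the equilibrium reacts less abruptly than RLHF to a change in the population of humans (their Section 3.2).

**The question:** How stable can a policy be if it satisfies a guarantee such as (1)? We ask for stability in the multiplicative sense: replacing a fraction $\epsilon$ of the humans should multiply the probability of any set of responses by at most $e^{L\epsilon}$. This limits how much a small group of raters can promote a rare response. As in (1), the bound should be uniform over response sets and reference policies.

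**Our contributions:** We find the smallest possible $L$ up to constant factors. In the table, $\tau$ is small and $0<\kappa\le1$.

| Policy | Bradley-Terry humans, bounded rewards | Arbitrary humans |
|---|---|---|
| RLHF, reward fitted on the reference policy | $O(\tau^{-1})$ | not considered |
| Regularized Nash equilibrium | $\Theta(\tau^{-2})$ | $\Theta(\tau^{-2})$ |
| Best rule within KL divergence $\kappa$ of the equilibrium | $\Theta(\min\{\tau^{-2},\tau^{-5/3}\kappa^{-1/6}\})$ | $\Theta(\tau^{-2})$ |

In this worst-case sense, every accurate implementation of NLHF is polynomially more sensitive than RLHF. With arbitrary humans, the regularized equilibrium is already optimal. With Bradley-Terry humans it is not: at constant accuracy, the exponent can be lowered from $2$ to $5/3$ and no further. For arbitrary humans we also prove that KL regularization gives an optimally stable approximation of the *unregularized* equilibrium.

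## 2 Prior work

**Nash learning.** Work following Munos et al. (2024) has produced faster algorithms for $\pi^*_\tau$ (Tiapkin et al., 2025; Zhou et al., 2025) and objectives that are robust to uncertain preferences (Ahmed et al., 2026). Gölz et al. (2025) compare the welfare of NLHF and RLHF on populations of Bradley-Terry humans. Our lower bounds concern the map from populations to policies, so they hold whatever the algorithm.

**Stability of reward maximization.** Our notion of sensitivity is the Lipschitz form of pure differential privacy (Dwork et al., 2006), applied to one sampled response. A KL-regularized reward maximizer is an exponential mechanism (McSherry and Talwar, 2007). Zhang et al. (2025) use this to obtain guarantees proportional to $1/\tau$ for bandits and RLHF. Epasto et al. (2020) study optimal trade-offs between accuracy and smoothness for maximization. These results do not cover equilibria, where the opponent also moves.

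**Private equilibrium computation.** The closest results on games are those of Hsu et al. (2013) and González et al. (2024). They release a whole mixed strategy under approximate differential privacy. In the latter, the privacy cost of a duality gap $\alpha$ with $n$ actions is of order $\alpha^{-2}\log^{3/2}n$ in the bilinear case. Such upper bounds grow with $n$, and lower bounds for releasing a whole strategy do not apply to a single sample. We know of no earlier tight bound on the sensitivity of NLHF.

Our lower bounds end with a packing argument, as in Hardt and Talwar (2010). Theorem 2 uses random sign matrices, as does Hardt's (2011) lower bound for releasing all answers to a set of queries.

## 3 Populations of humans and the sensitivity of a rule

We omit the prompt. Let $\mathcal Y$ be a finite set of responses, and let $\mu$ be a reference policy with full support.

A *human* is a preference model $\mathcal P$ with values in $[0,1]$ and $\mathcal P(y\succ y')=1-\mathcal P(y'\succ y)$. A *population* $\nu$ is a finitely supported distribution over humans, and $\mathcal P_\nu$ is its mean.

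Fix $R>0$. A *BT human* has $\mathcal P(y\succ y')=\sigma(r(y)-r(y'))$, where $\sigma$ is the logistic function and $r:\mathcal Y\to[0,R]$. When we speak of the reward of such a human, we mean the version with minimum $0$. A *BT population* consists of BT humans. Its mean need not be a Bradley-Terry model, or even transitive.

A *rule* maps populations to policies, $\nu\mapsto\hat\pi_\nu$. It may depend on $\mathcal Y$, $\mu$ and $\tau$, and it sees all of $\nu$. Its **sensitivity** is the smallest $L$ such that
$$\hat\pi_{\nu'}(y)\le e^{L\,\mathrm{TV}(\nu,\nu')}\,\hat\pi_\nu(y)\qquad\text{for all }\nu,\nu',y,$$
where TV is the total variation distance. With $m$ equally weighted humans, one response drawn from $\hat\pi_\nu$ is then $(L/m)$-differentially private.

Throughout, $c$ and $C$ are positive constants that depend at most on $R$ and may change from line to line.

## 4 Sensitivity of the regularized solutions

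Let $0<\tau\le1$ and $\lambda=1/\tau$. Define the antisymmetric matrix $B(y,y')=\lambda(\mathcal P_\nu(y\succ y')-1/2)$. The regularized best response to a policy $\pi$ is
$$q_\pi(y)=\frac{\mu(y)e^{(B\pi)(y)}}{Z(\pi)},\qquad Z(\pi)=\sum_y\mu(y)e^{(B\pi)(y)}.$$
The regularized equilibrium exists and is unique (Munos et al., 2024, Proposition 1). It is the only solution of $\pi=q_\pi$, and we write it $\pi^*$ or $\pi^*_\tau$.

We begin with two elementary bounds, proved in Appendix A.

**Proposition 1.** *On arbitrary populations, the rule $\nu\mapsto\pi^*_\tau$ has sensitivity at most $\tau^{-2}+2\tau^{-1}$.*

**Proposition 2.** *Let $r_\nu$ maximize $\mathbb E_{y,y'\sim\mu}[\mathcal P_\nu(y\succ y')\log\sigma(r(y)-r(y'))]$ over $r\in\mathbb R^{\mathcal Y}$. On BT populations, the RLHF rule $\hat\pi_\nu\propto\mu e^{r_\nu/\tau}$ has sensitivity at most $C/\tau$.*

The proof of Proposition 1 also shows that $\pi^*_\tau$ is $O(1/\tau)$-Lipschitz in total variation. The separation from RLHF that we prove is therefore specific to multiplicative changes.

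## 5 Limits on approximating the Nash equilibrium

Call a rule *$\kappa$-accurate* if $\mathrm{KL}(\pi^*_\tau,\hat\pi_\nu)\le\kappa$ for every population in its domain. Let $L_{\rm all}(\tau,\kappa)$ be the supremum over $(\mathcal Y,\mu)$ of the infimal sensitivity of a $\kappa$-accurate rule on all populations. Define $L_{\rm BT}(\tau,\kappa)$ in the same way for BT populations. Our first main result is proved in Appendix B.

**Theorem 1.** *There is $\tau_0=\tau_0(R)>0$ such that, for all $\tau\le\tau_0$ and $0<\kappa\le1$,*
$$L_{\rm all}(\tau,\kappa)\ge c\,\tau^{-2},\qquad L_{\rm BT}(\tau,\kappa)\ge c\min\{\tau^{-2},\tau^{-5/3}\kappa^{-1/6}\}.$$

**The example.** There are $2d$ *common* responses $(i,e)\in\{1,\dots,d\}\times\{\pm1\}$ and $2^d$ *rare* responses $z\in\{\pm1\}^d$. The base preference is $1/2+K$, where
$$K(z,(i,e))=-K((i,e),z)=\gamma\,e\,z_i$$
and all other entries vanish. For a parameter $\beta\in(0,1/5]$, the reference policy $\mu$ is the normalization of
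$$\tilde\mu(i,e)=\frac{1-\beta}{2d},\qquad \tilde\mu(z)=\beta\big(\sqrt3/4\big)^d.$$
Since $K\mu=0$, the base equilibrium is $\mu$. For each $w\in\{\pm1\}^d$, we show that a small group of humans can move the equilibrium to
$$\pi_w(i,e)=\frac{1-\beta}{2d}(1+u\,e\,w_i),\qquad \pi_w(z)=\beta\prod_{i=1}^d\frac{2+z_iw_i}{4},\qquad u=\frac{\tau d\log3}{2\gamma(1-\beta)}.\tag{2}$$

The group has no preference among the rare responses. It only tilts the common ones, and its influence is amplified by $1/\tau$. The rare responses then adapt to the new opponent, which gives a second amplification of $\gamma/\tau$. Arbitrary humans allow a constant $\gamma$, and BT humans allow $\gamma$ of order $d^{-1/2}$.

**The affected responses can have substantial mass.** In the BT example with $\kappa=1$, a fraction $O(\tau)$ of the humans raises the equilibrium probability of a set from at most $\exp(-c\tau^{-2/3})$ to at least $c\tau^{2/3}$. By Proposition 2, the same change multiplies RLHF probabilities by at most a constant.

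**Consequence for Nash-MD.** For $\tau\le\tau_0$ and $T\ge8/\tau^2$, any rule satisfying (1) has worst-case sensitivity at least $c\min\{\tau^{-2},\tau^{-4/3}T^{1/6}\}$ on BT populations. This includes the $T$-th iterate of Nash-MD.

**Another regularizer does not help for arbitrary humans.** Say that a rule has *exploitability at most $\alpha$* if $\mathcal P_\nu(y\succ\hat\pi_\nu)\le1/2+\alpha$ for all $y$ and $\nu$. The next result is proved in Appendix C.

**Theorem 2.** *Let $n=|\mathcal Y|$ exceed an absolute constant, and let $n^{-1/20}\le\alpha\le1/64$. On arbitrary populations, every rule with exploitability at most $\alpha$ has sensitivity at least $c\,\alpha^{-2}\log^2n$. With $\mu$ uniform and $\tau=\alpha/\log n$, the rule $\pi^*_\tau$ has exploitability at most $\alpha$ and sensitivity at most $3\alpha^{-2}\log^2n$.*

## 6 Analysis of an optimal rule: Nash-RA

The second amplification comes from the movement of the opponent. Our rule limits this movement by tying the opponent to a **random anchor**, and then best-responds to that opponent. It relies on the convex function
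$$\mathcal E(\pi)=\mathrm{KL}(\pi,\mu)+\log Z(\pi).$$
Substituting the formulas for $q_\pi$ and $\pi^*=q_{\pi^*}$, and using antisymmetry of $B$, gives
$$\mathcal E(\pi)=\mathrm{KL}(\pi,q_\pi)=\mathrm{KL}(\pi,\pi^*)+\mathrm{KL}(\pi^*,q_\pi).\tag{3}$$
So the best response to any policy with small $\mathcal E$ is accurate.

We always have $e^{-\lambda}\mu\le q_\pi\le e^\lambda\mu$. Hence the set of policies $\mathcal D=\{\pi:\pi\le e^\lambda\mu\}$ contains $\mu$, $\pi^*$ and every $q_\pi$.

**The Nash-RA rule:** For $8\tau^2\le\kappa\le1$, set
$$k=(\lambda^2\kappa/8)^{1/3},\qquad s=\lambda/\sqrt k,\qquad M=\lceil\lambda s\rceil,\qquad k_j=2^jk,\qquad\theta_j=s^2/k_j.$$
Then $1\le k\le s\le\lambda$. Let $J$ be the largest integer with $k_J\le s$. Let $\omega_0,\dots,\omega_J$ be the probabilities proportional to $8^{-j}$.

A *feature* is a function $f:\mathcal Y\to\{0,1\}$. A list $F$ of $m\in\{M,M+1\}$ features defines the linear map $V\pi=M^{-1/2}(f_i\cdot\pi)_{i\le m}$. For an anchor $a\in\mathbb R^m$, define
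$$\Phi_j(a)=\min_{\pi\in\mathcal D}\Big[\theta_j\mathcal E(\pi)+\tfrac12\|a-sV\pi\|^2\Big],\tag{4}$$
and let $\pi_{j,a}$ be the minimizer. With $p_j$ the probability density proportional to $e^{-\Phi_j}$, put
$$G_F=\sum_{j=0}^J\omega_j\int q_{\pi_{j,a}}\,p_j(a)\,da.$$
To draw a feature from a BT population $\nu$, draw a human with reward $r$ and a uniform threshold $v\in[0,R]$, and take $f(y)=\mathbb I\{r(y)>v\}$. **Nash-RA** outputs $\hat\pi_\nu=\mathbb E[G_F]$, where $F$ consists of $M+1$ independent features drawn from $\nu$.

Our second main result is proved in Appendix D.

**Theorem 3.** *For every finite $\mathcal Y$, every $\mu$ and all $8\tau^2\le\kappa\le1$, Nash-RA is $\kappa$-accurate on BT populations and has sensitivity at most $C\tau^{-5/3}\kappa^{-1/6}$.*

Together with Proposition 1 and Theorem 1, this gives, for $\tau\le\tau_0$ and $0<\kappa\le1$,
$$L_{\rm all}(\tau,\kappa)=\Theta(\tau^{-2}),\qquad L_{\rm BT}(\tau,\kappa)=\Theta\big(\min\{\tau^{-2},\tau^{-5/3}\kappa^{-1/6}\}\big).$$

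**Where the exponent comes from.** Informally, an anchor of stiffness $k$ reduces the sensitivity of the best response from $\lambda^2$ to $\lambda^2/\sqrt k$. Choosing the anchor is a problem of effective dimension $k$, which costs $\lambda k/\sqrt\kappa$. Our choice of $k$ balances these two terms.

**Comparison with the exponential mechanism.** The density $p_j$ is an exponential mechanism whose loss is a Moreau envelope of $\mathcal E$. The features depend on the population, so the geometry of the mechanism changes too. We handle this by showing that one feature changes the output by only a constant factor, in the spirit of amplification by subsampling (Kasiviswanathan et al., 2011).

## 7 Conclusion and future work

We have determined, up to constants, the best multiplicative stability compatible with approximating the regularized Nash equilibrium to KL accuracy $\kappa\le1$, both for arbitrary humans and for BT humans with bounded rewards.

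Two questions remain open. First, our BT lower bound also holds for humans who rank deterministically, but our upper bound needs bounded rewards. For such humans and $\kappa=1$, we only know that the exponent lies in $[5/3,2]$. Second, Nash-RA reads individual rewards, and we make no claim about its computational cost. It would be useful to match its sensitivity with an efficient algorithm that only queries the preference model.

## A Proofs of Propositions 1 and 2

Let $\epsilon=\mathrm{TV}(\nu,\nu')$, and write $\nu'-\nu=\epsilon(\nu^+-\nu^-)$ for populations $\nu^\pm$. Then $B'=B+\epsilon D$, where $D=\lambda(\mathcal P_{\nu^+}-\mathcal P_{\nu^-})$ is antisymmetric with entries in $[-\lambda,\lambda]$.

**Proposition 1.** Let $\pi,\pi'$ be the two equilibria and $\delta=\pi'-\pi$. Pinsker's inequality and $\delta^\top B'\delta=0$ give the usual strong monotonicity bound
$$\|\delta\|_1^2\le\delta\cdot(\log\pi'-\log\pi)=\delta^\top(B'\pi'-B\pi)=\epsilon\,\delta^\top D\pi\le\epsilon\lambda\|\delta\|_1.$$
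Hence $\|\delta\|_1\le\lambda\epsilon$ and $\|B'\pi'-B\pi\|_\infty\le(\lambda^2/2+\lambda)\epsilon$. Normalization at most doubles this bound. ∎

**Proposition 2.** All preferences are at least $p_0=\sigma(-R)$. Center $r$ under $\mu$. If $r$ fits at least as well as the zero reward, then $-\log\sigma(x)\ge\max(-x,0)$ gives $p_0\,\mathbb E|r(y)-r(y')|\le\log2$, and so $\mathbb E_\mu|r|\le1/p_0$. In particular a maximizer $r=r_\nu$ exists. Its first-order condition (Munos et al., 2024, Proposition 2) is
$$\mathbb E_{y'\sim\mu}\,\sigma(r(y)-r(y'))=\mathcal P_\nu(y\succ\mu).\tag{5}$$
If $r(y)=x>0$, then (5) and Markov's inequality yield
$$p_0\le\mathbb E_{y'\sim\mu}\,\sigma(r(y')-x)\le \frac{2}{p_0x}+e^{-x/2}.$$
Negative values are treated symmetrically. Thus $\|r_\nu\|_\infty\le C$.

Let $\Delta=r_{\nu'}-r_\nu$. Subtract the two instances of (5) and apply the mean value theorem. This gives weights $w(y,y')\ge c$ with
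$$\big|\mathbb E_{y'\sim\mu}[w(y,y')(\Delta(y)-\Delta(y'))]\big|\le\epsilon.$$
Taking $y$ to maximize $\Delta$ gives $\max\Delta-\mathbb E_\mu\Delta\le\epsilon/c$, and likewise for the minimum. The log-ratio of the two policies is at most $(\max\Delta-\min\Delta)/\tau\le2\epsilon/(c\tau)$. ∎

## B Proof of Theorem 1

Write $\psi=\sigma-1/2$ and $\gamma_0=(3\psi(R/3)-\psi(R))/4$. Strict concavity of $\psi$ on $[0,\infty)$ gives $\gamma_0>0$. Let $d$ be odd. In the example of Section 5, take
$$\gamma=\tfrac14\quad\text{for arbitrary humans},\qquad\gamma=\frac{\gamma_0}{4\sqrt d}\quad\text{for BT humans}.$$

**Lemma 1.** *Suppose that $\tau d/\gamma\le1/2$ and $\bar g:=2\tau^2d/\gamma+\gamma\beta/2\le\psi(R)/4$. Then the class under consideration contains a population $\nu_0$ with equilibrium $\mu$ and, for each $w$, a population $\nu_w$ with equilibrium $\pi_w$, such that $\mathrm{TV}(\nu_0,\nu_w)\le2\bar g/\psi(R)$.*

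*Proof.* We first build $\nu_0$ with mean $1/2+K$ and with at least half of its mass on the indifferent human. For arbitrary humans, put the other half on $1/2+2K$.

For BT humans, draw $v$ uniformly from $\{\pm1\}^d$. Split the rare responses into classes $Z_\pm$ by the sign of $\langle v,z\rangle$. Split the common responses into classes $X_\pm$ by the sign of $ev_i$. Give the classes $(Z_+,X_+,Z_-,X_-)$ a uniformly random cyclic shift of the rewards $(R,2R/3,R/3,0)$.

On average over the shift, each class beats the next one in cyclic order with probability $1/2+\gamma_0$. Equal or opposite classes tie. The margin of $z$ over $(i,e)$ is therefore
$$\gamma_0\,\mathbb E_v[\operatorname{sign}\langle v,z\rangle\,ev_i]=\gamma_0m_d\,ez_i,\qquad m_d=\frac{\mathbb E|S|}d,\quad S=\sum_iv_i.$$
Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{d/3}$. Giving these humans total mass $\gamma/(\gamma_0m_d)\le1/2$ yields $\nu_0$. Its equilibrium is $\mu$ because $K\mu=0$.

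Next, $u\le\tau d/\gamma\le1/2$, so (2) defines a policy. Put $g=\tau\log(\pi_w/\tilde\mu)-K\pi_w$. On rare responses,
$$(K\pi_w)(z)=\frac{\gamma(1-\beta)u}{d}\langle z,w\rangle=\frac{\tau\log3}{2}\langle z,w\rangle=\tau\log\frac{\pi_w(z)}{\tilde\mu(z)},$$
so $g(z)=0$. On common responses, $g(i,e)=\tau\log(1+uew_i)+\gamma\beta ew_i/2$. Hence $\|g\|_\infty\le\bar g$.

Consider BT humans with reward $R\,\mathbb I\{g(y)>U\}$, where $U$ is uniform on $[-\bar g,\bar g]$. Their mean margin is $\psi(R)(g(y)-g(y'))/(2\bar g)$. Obtain $\nu_w$ by moving mass $2\bar g/\psi(R)\le1/2$ from the indifferent human to them.

The margin matrix of $\nu_w$ is $K(y,y')+g(y)-g(y')$. Applied to $\pi_w$, it gives $\tau\log(\pi_w/\mu)$ plus a constant. Thus $\pi_w$ is its own regularized best response. ∎

With $d=1$ and $\beta=\tau^2$, the lemma gives an example with four responses in which a fraction $O(\tau^2)$ of BT humans triples a probability, since $\pi_w(w)=3\pi_{-w}(w)$. This proves the second row of the table in Section 1.

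**Choice of parameters.** Both minimax quantities are nonincreasing in $\kappa$. It therefore suffices to treat $C\tau^2\le\kappa\le1$ for a large constant $C$.

Let $d$ be the largest odd integer with $\tau d/\gamma\le\sqrt\kappa/2$, where $\gamma$ depends on $d$ in the BT case. Then $d\ge1000$ and $\tau d/\gamma\ge\sqrt\kappa/4$. Set $\beta=200\kappa/d\le1/5$. This gives $\bar g\le401\tau\sqrt\kappa$. For $\tau\le\tau_0$, Lemma 1 applies and
$$\mathrm{TV}(\nu_0,\nu_w)\le C\tau\sqrt\kappa.\tag{6}$$

**Some set is unlikely under the base population.** Fix a $\kappa$-accurate rule, and let $S_w=\{z:\langle z,w\rangle\ge d/4\}$. The rare responses have $\mu$-mass at most $\beta$. Since
$$\|\sqrt\mu-\sqrt{\hat\pi_{\nu_0}}\|_2^2\le\mathrm{KL}(\mu,\hat\pi_{\nu_0})\le\kappa,$$
their mass under $\hat\pi_{\nu_0}$ is at most $2\beta+2\kappa=\beta(2+d/100)$. By Hoeffding's inequality, each $z$ belongs to $S_w$ for at most a fraction $e^{-d/32}$ of the vectors $w$. Hence some $w$ satisfies
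$$\hat\pi_{\nu_0}(S_w)\le\beta(2+d/100)e^{-d/32}.$$

**Accuracy forces this set to gain mass.** Under $\pi_w$ conditioned on the rare responses, $\langle z,w\rangle$ has mean $d/2$ and is at most $d$. So $p:=\pi_w(S_w)\ge\beta/3$.

Let $\hat p=\hat\pi_{\nu_w}(S_w)$. Data processing and $(1-p)\log(1-p)\ge-p$ give $\kappa\ge p\log(p/\hat p)-p$. Therefore $\log\hat p\ge\log(\beta/3)-1-3d/200$. For $d\ge1000$,
$$\log\frac{\hat\pi_{\nu_w}(S_w)}{\hat\pi_{\nu_0}(S_w)}\ge\frac d{32}-\frac{3d}{200}-1-\log\Big(6+\frac{3d}{100}\Big)\ge\frac d{100}.$$
By (6), the sensitivity is at least $cd/(\tau\sqrt\kappa)$. For arbitrary humans, $d$ is of order $\sqrt\kappa/\tau$. For BT humans, it is of order $(\sqrt\kappa/\tau)^{2/3}$. Both bounds follow. ∎

The same proof works with $\psi=\frac12\operatorname{sign}$, for which $\gamma_0=1/4$. This covers humans who compare scores deterministically.

## C Proof of Theorem 2

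For the upper bound, $\pi^*_\tau$ is a regularized best response to itself. Comparing it with the point mass at $y$ gives $\mathcal P_\nu(y\succ\pi^*_\tau)\le1/2+\tau\log n$. Proposition 1 bounds the sensitivity.

For the lower bound, set
$$t=64\alpha\le1,\qquad m=\Big\lceil\frac{\log n}{10t^2}\Big\rceil,\qquad b=\lceil n^{1/10}\rceil,\qquad \ell=\Big\lfloor\frac n{mb}\Big\rfloor.$$
Let $Q$ be a matrix of independent uniform signs with $\ell$ rows and $mb$ columns. Split the columns into $m$ blocks of size $b$. Independently of $Q$, choose one uniform column $z_i$ in each block, and let $S=\{z_1,\dots,z_m\}$.

Responses are pairs $(x,z)$ of a row and a column, with copies of one pair added to reach $n$ responses. Following the symmetrization of Brown and von Neumann (1950), human $i$ has
$$\mathcal P_i\big((x,z)\succ(x',z')\big)=\frac12+\frac{U_i(x,z')-U_i(x',z)}8,\qquad U_i(x,z)=Q(x,z_i)-Q(x,z).$$
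The population is uniform over these $m$ humans. Put $U=\frac1m\sum_iU_i$.

Let $p_S$ and $q_S$ be the row and column marginals of the rule's output. The exploitability bound says that $U(x,q_S)-U(p_S,z)\le8\alpha$ for all $x,z$. The second term averages to zero over $z\in S$. Thus
$$\frac1m\sum_iQ(x,z_i)-\sum_zq_S(z)Q(x,z)\le\frac t8\qquad\text{for every row }x.\tag{7}$$

Define $W_x=\prod_i(1+tQ(x,z_i))\ge0$. Given $S$, the rows are independent, and
$$\mathbb EW_x=1,\qquad\mathbb E[W_xQ(x,z)]=t\,\mathbb I\{z\in S\},\qquad\mathbb EW_x^2\le e^{mt^2}.$$
Consider the event that
$$\frac1\ell\sum_xW_x\le2\qquad\text{and}\qquad\Big|\frac1\ell\sum_xW_xQ(x,z)-t\,\mathbb I\{z\in S\}\Big|\le\frac t8\quad\text{for all }z.$$
By Chebyshev's inequality, it fails with probability at most $65\,mb\,e^{mt^2}/(\ell t^2)=O(n^{-2/5}\log^2n)$, which is at most $1/2$ for large $n$.

On this event, multiply (7) by $W_x/\ell$ and sum over $x$. The result is $t-t\,q_S(S)-t/4\le t/4$, so $q_S(S)\ge1/2$. Hence $\mathbb E\,q_S(S)\ge1/4$.

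Let $S^i$ be $S$ with $z_i$ resampled. If the rule has sensitivity $L$, then $q_S(z_i)\le e^{L/m}q_{S^i}(z_i)$. The pair $(Q,S^i)$ is independent of $z_i$ and has the law of $(Q,S)$. Therefore
$$\frac14\le e^{L/m}\sum_i\frac{\mathbb E\,q_S(\text{block }i)}b=\frac{e^{L/m}}b.$$
We conclude that $L\ge m\log(b/4)\ge c\,\alpha^{-2}\log^2n$. ∎

## D Proof of Theorem 3

Write $H(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_2$. Recall that $\|\pi-\pi'\|_1\le2H$ and $H^2\le\mathrm{KL}$. For a list $F$, define $N_j\ge0$ by
$$N_j(\pi,\pi')^2=\theta_jH(\pi,\pi')^2+\tfrac{s^2}2\|V(\pi-\pi')\|^2.$$
Let $\Psi_{j,a}$ be the objective in (4). Because of its entropy term, and because $\mu\in\mathcal D$, its minimizer is unique and has full support. First-order optimality and convexity of $\log Z$ give
$$\Psi_{j,a}(\pi)\ge\Phi_j(a)+N_j(\pi,\pi_{j,a})^2\qquad\text{for all }\pi\in\mathcal D.\tag{8}$$
We will use $k_j\theta_j=s^2$, $\theta_j\le s^2$ and $\theta_J\le2s$.

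### D.1 Accuracy

We need the dual form of Talagrand's Gaussian transport inequality (Talagrand, 1996; Bobkov and Götze, 1999). For a standard Gaussian vector $\xi\in\mathbb R^m$ and a Lipschitz function $h$,
$$\mathbb E\exp\Big(\inf_u\big[h(u)+\tfrac12\|\xi-u\|^2\big]\Big)\le\exp\big(\mathbb E\,h(\xi)\big).\tag{9}$$
The way we use it is a version of Vitale's (1996) bound on the Wills functional.

Define $\Xi_j=\int e^{-\Phi_j(a)}da\big/\int e^{-\|a\|^2/2}da$ and $x_j(a)=\theta_j\mathcal E(\pi_{j,a})$.

**Lemma 2.** *For every list and every $j\ge0$, we have $1\le\Xi_j\le e^{k_j}$ and $\int x_jp_j\le4k_j$.*

*Proof.* Put $a=sV\pi^*+\xi$ and $b_\pi=sV(\pi-\pi^*)$. Let $h(u)=\max_{\pi\in\mathcal D}[\langle u,b_\pi\rangle-\theta_j\mathcal E(\pi)]$. Then
$$\tfrac12\|\xi\|^2-\Phi_j(a)=\max_{\pi\in\mathcal D}\big[\langle\xi,b_\pi\rangle-\tfrac12\|b_\pi\|^2-\theta_j\mathcal E(\pi)\big].$$
This is nonnegative, by taking $\pi=\pi^*$. It is also at most $h(u)+\frac12\|\xi-u\|^2$ for every $u$. So (9) gives $1\le\Xi_j\le e^{\mathbb Eh(\xi)}$.

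Let $\delta_y$ be the point mass at $y$. By (3), $\mathcal E(\pi)\ge\mathrm{KL}(\pi,\pi^*)$, and the Gibbs variational formula gives
$$h(u)\le\theta_j\log\sum_y\pi^*(y)e^{s\langle u,V\delta_y\rangle/\theta_j}-s\langle u,V\pi^*\rangle.$$
Since $\|V\delta_y\|^2\le2$, Jensen's inequality yields $\mathbb Eh(\xi)\le s^2/\theta_j=k_j$.

Finally, $\Phi_{j+1}\le\Phi_j-x_j/2$ because $\theta_{j+1}=\theta_j/2$. Thus $\int e^{x_j/2}p_j\le\Xi_{j+1}/\Xi_j\le e^{2k_j}$, and Jensen's inequality gives the second claim. ∎

By (3), Lemma 2 and convexity of KL,
$$\mathrm{KL}(\pi^*,\hat\pi_\nu)\le\sum_j\omega_j\frac{4k_j}{\theta_j}\le\frac{4k^2}{s^2}\sum_{j\ge0}8^{-j}4^j=\frac{8k^3}{\lambda^2}=\kappa.$$

### D.2 The features control the best response

Fix a response $y$ for the rest of the proof. Call a list *good for $\nu$* if, for all $j\le J$ and $\pi,\pi'\in\mathcal D$,
$$|\log q_\pi(y)-\log q_{\pi'}(y)|\le11R\sqrt{k_j}\,N_j(\pi,\pi').\tag{10}$$
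Appending a feature can only increase $N_j$, so it preserves goodness.

**Lemma 3.** *A list of $M$ independent features drawn from $\nu$ is good for $\nu$ with probability at least $1-3e^{-3\lambda}$.*

*Proof.* For a BT human and $v$ uniform on $[0,R]$,
$$\sigma(r(z)-r(z'))=\sigma(r(z))+\mathbb E_v[g(z)f(z')].$$
Here $f=\mathbb I\{r>v\}$ and $g(z)=-R\sigma'(r(z)-v)\in[-R/4,0]$. Let $(g_i,f_i)$ be the sampled pairs, and set
$$\Delta(z,z')=\mathbb E[g(z)f(z')]-\frac1M\sum_ig_i(z)f_i(z'),$$
where the expectation is over both the human and the threshold.

Hoeffding's inequality gives $\mathbb P(|\Delta(z,z')|>x)\le2e^{-32Mx^2/R^2}$. Hence $\mathbb E\,e^{M\Delta(z,z')^2/R^2}\le3$. Put $\bar\mu=(\mu+\delta_y)/2$. By Markov's inequality, with the stated probability,
$$\sum_{z,z'}\bar\mu(z)\mu(z')e^{M\Delta(z,z')^2/R^2}\le e^{3\lambda}.$$

Assume this holds. For $p\in\mathcal D\cup\{\delta_y\}$ and $\pi\in\mathcal D$, we have $p\otimes\pi\le2e^{2\lambda}\bar\mu\otimes\mu$. Jensen's inequality then gives
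$$\mathbb E_{p\otimes\pi}\Delta^2\le R^2(5\lambda+\log2)/M\le6R^2/s.$$
Take $\pi,\pi'\in\mathcal D$ and factor $\pi-\pi'=(\sqrt\pi+\sqrt{\pi'})(\sqrt\pi-\sqrt{\pi'})$. The Cauchy-Schwarz inequality gives $|p^\top\Delta(\pi-\pi')|\le5RH(\pi,\pi')/\sqrt s$. Terms that do not depend on $z'$ vanish against $\pi-\pi'$, so
$$|p^\top B(\pi-\pi')|\le\lambda R\Big(\tfrac14\|V(\pi-\pi')\|+\frac{5H(\pi,\pi')}{\sqrt s}\Big).\tag{11}$$

By convexity, $\log Z(\pi)-\log Z(\pi')$ lies between $q_{\pi'}^\top B(\pi-\pi')$ and $q_\pi^\top B(\pi-\pi')$. So the left side of (10) is at most twice the right side of (11). To conclude, note that $\lambda/s=\sqrt k\le\sqrt{k_j}$ and $\lambda/\sqrt{s\theta_j}\le\lambda/\sqrt{k\theta_j}=\sqrt{k_j}$. ∎

### D.3 Changing one feature

**Lemma 4.** *If a list $F$ of $M$ features is good, then $c\,G_F(y)\le G_{(F,f)}(y)\le C\,G_F(y)$ for every feature $f$.*

*Proof.* Fix $j\le J$ and $a\in\mathbb R^M$, and let $\pi=\pi_{j,a}$ for the list $F$. Write the additional anchor coordinate as $sM^{-1/2}f\cdot\pi+\xi$, with $\xi\in\mathbb R$. Let $\pi'$ and $\Phi'$ be the minimizer and the minimum for the extended list.

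Put $N=N_j(\pi,\pi')$, computed with $F$, and $\zeta=sM^{-1/2}f\cdot(\pi'-\pi)$. Since $|f\cdot(\pi'-\pi)|\le H(\pi,\pi')$, we have $|\zeta|\le\sqrt{k_j/M}\,N$. By (8) and by comparison with $\pi$,
$$\Phi_j(a)+N^2+\tfrac12(\xi-\zeta)^2\le\Phi'\le\Phi_j(a)+\tfrac12\xi^2.$$
It follows that $N^2\le|\xi\zeta|$, and so $N\le\sqrt{k_j/M}\,|\xi|$.

Now $1\le k_j\le s\le\sqrt M$. This implies $N^2-|\xi\zeta|\ge N^2-|\xi|N\ge-\xi^2/4$ and $\sqrt{k_j}N\le|\xi|$. Using (10), we obtain
$$\tfrac14\xi^2\le\Phi'-\Phi_j(a)\le\tfrac12\xi^2,\qquad|\log q_{\pi'}(y)-\log q_\pi(y)|\le11R|\xi|.$$
Therefore $\int e^{-\Phi'}d\xi$ is within constant factors of $e^{-\Phi_j(a)}$, and $\int q_{\pi'}(y)e^{-\Phi'}d\xi$ is within constant factors of $q_\pi(y)e^{-\Phi_j(a)}$. Integrate both over $a$, take their ratio, and sum over $j$. ∎

### D.4 Changing the preference model

As in Appendix A, join two BT populations by the path $\nu_t=\nu+t(\nu^+-\nu^-)$ for $0\le t\le\mathrm{TV}(\nu,\nu')$. Then $B_t=B+tD$. We write $|\dot\phi|=\limsup_{\epsilon\to0}|\phi(t+\epsilon)-\phi(t)|/|\epsilon|$.

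**Lemma 5.** *For every fixed list $F$, the function $t\mapsto\log G_F(y)$ is $C\lambda^3$-Lipschitz. At any $t$ for which $F$ is good for $\nu_t$, we have $|\dot G_F(y)|\le C\lambda s\,G_F(y)$.*

*Proof.* Write $\varphi_j(a)=p_j(a)\,q_{\pi_{j,a}}(y)$, so that $G_F(y)=\sum_j\omega_j\int\varphi_j$.

*Step 1: the best response at a fixed anchor.* The pair $(\pi,q)=(\pi_{j,a},q_{\pi_{j,a}})$ is the unique saddle point on $\mathcal D\times\Delta(\mathcal Y)$ of the convex-concave function
$$\mathcal L(\pi,q)=\theta_j\big[q^\top B_t\pi+\mathrm{KL}(\pi,\mu)-\mathrm{KL}(q,\mu)\big]+\tfrac12\|a-sV\pi\|^2.$$
Use primes for the same objects at time $t+\epsilon$. Put $X^2=N_j(\pi,\pi')^2+\theta_jH(q,q')^2$. The argument for (8), applied to each player, gives $X^2\le\mathcal L(\pi',q)-\mathcal L(\pi,q')$. Also $0\le\mathcal L'(\pi,q')-\mathcal L'(\pi',q)$. Adding these inequalities,
$$X^2\le\theta_j\epsilon\big(q'^\top D\pi-q^\top D\pi'\big)\le\theta_j\lambda|\epsilon|\big(\|q-q'\|_1+\|\pi-\pi'\|_1\big)\le3\lambda|\epsilon|\sqrt{\theta_j}\,X.$$
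Thus $N_j(\pi,\pi')\le3\lambda\sqrt{\theta_j}|\epsilon|$ and $\|\pi-\pi'\|_1\le6\lambda|\epsilon|$.

Changing the matrix at a fixed opponent changes $\log q(y)$ by at most $2\lambda|\epsilon|$. Changing the opponent changes it by at most $\lambda\|\pi-\pi'\|_1$, or by the bound (10) when $F$ is good. Hence
$$|\log q'(y)-\log q(y)|\le\begin{cases}8\lambda^2|\epsilon|&\text{always},\\ C\lambda s|\epsilon|&\text{if $F$ is good for }\nu_t.\end{cases}$$

*Step 2: the density of the anchor.* The minimizer in (4) is unique, so Danskin's theorem gives $\partial_t\Phi_j=\theta_jq^\top D\pi=\theta_j(q-\pi)^\top D\pi$. By (3) and Pinsker's inequality,
$$|\partial_t\Phi_j|\le\lambda\min\big\{\theta_j,\sqrt{2\theta_jx_j}\big\}.\tag{12}$$
Lemma 2 then gives $|\partial_t\log\Xi_j|\le\lambda\sqrt{8\theta_jk_j}=\sqrt8\,\lambda s$.

Since $\theta_j\le\lambda^2$, each $\log\varphi_j(a)$ is $C\lambda^3$-Lipschitz in $t$. This proves the first claim. It also allows us to bound $|\dot G_F(y)|$ under the integral sign, by Fatou's lemma. For a good list we obtain
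$$|\dot G_F(y)|\le C\lambda s\,G_F(y)+\sum_j\omega_j\int\varphi_j\,|\partial_t\Phi_j|.\tag{13}$$

*Step 3: inaccurate anchors are dominated by the next level.* For $j=J$, (12) gives $|\partial_t\Phi_J|\le2\lambda s$. For $j<J$, let $N=N_{j+1}(\pi_{j,a},\pi_{j+1,a})$. By (8),
$$\Phi_j-x_j/2=\Psi_{j+1,a}(\pi_{j,a})\ge\Phi_{j+1}+N^2.$$
Combine this with (10) and $\Xi_{j+1}/\Xi_j\le e^{2k_j}$. For a constant $C_1$,
$$\varphi_j\le\varphi_{j+1}\exp\big(2k_j+11R\sqrt{2k_j}\,N-N^2-x_j/2\big)\le\varphi_{j+1}\,e^{C_1k_j-x_j/2}.$$

If $x_j\le4C_1k_j$, then $\sqrt{\theta_jx_j}\le2\sqrt{C_1}\,s$. Otherwise $\varphi_j\le\varphi_{j+1}e^{-x_j/4}$, and $\sqrt{\theta_jx_j}\,e^{-x_j/4}\le\sqrt{\theta_j}\le s$. In both cases, (12) gives
$$\varphi_j|\partial_t\Phi_j|\le C\lambda s(\varphi_j+\varphi_{j+1}).$$
Since $\omega_j=8\omega_{j+1}$, the sum in (13) is at most $C\lambda s\,G_F(y)$. ∎

### D.5 End of the proof

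There are finitely many features. The law $\eta_t$ of a feature drawn from $\nu_t$ is affine in $t$, and its derivative is the difference of two probability distributions. By Lemma 5, $t\mapsto\hat\pi_{\nu_t}(y)$ is therefore Lipschitz.

The function $G$ is symmetric in its $M+1$ features. Let $F$ consist of $M$ independent draws from $\eta_t$, and let $f$ be one more. The product rule gives
$$|\dot{\hat\pi}_{\nu_t}(y)|\le\mathbb E\,|\dot G_{(F,f)}(y)|+(M+1)\,\mathbb E\max_{f'}G_{(F,f')}(y).$$

Recall that $M+1\le3\lambda s$. By Lemmas 4 and 5, the good lists $F$ contribute at most $C\lambda s\,\hat\pi_{\nu_t}(y)$ to the right side.

For the other lists, use $G_{(F,f')}(y)\le e^\lambda\mu(y)\le e^{2\lambda}\hat\pi_{\nu_t}(y)$. By Lemma 3 and the first claim of Lemma 5, they contribute at most
$$3e^{-3\lambda}\,(C\lambda^3+M+1)\,e^{2\lambda}\,\hat\pi_{\nu_t}(y)\le C\,\hat\pi_{\nu_t}(y).$$

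Hence $\log\hat\pi_{\nu_t}(y)$ has slope at most $C\lambda s$ everywhere on the path. Integrating in $t$ shows that the sensitivity is at most
$$C\lambda s=C\lambda^2k^{-1/2}\le C\tau^{-5/3}\kappa^{-1/6}.\qquad∎$$
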